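# Universality of Gauge Equivariant CNNs and Riemannian Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauge equivariant convolutional neural networks (CNNs) on a Riemannian manifold $M$ commute with the isometries of $M$. In this paper, we determine which operators they can approximate, without assuming that $M$ has any symmetries. First, we show that the networks distinguish exactly those inputs which differ along some broken geodesic, and we describe their uniform closure. Second, we prove a rigidity theorem: if one level set of the input locally contains no surface, then six convolutions determine the universal cover of $M$, and the input on it, up to isometry. The hypothesis holds for every scalar input with a strict local extremum and for every non-constant scalar input on a surface, and the dimension in it is sharp. On such inputs, the networks approximate precisely the continuous operators that commute with isometries of the universal cover. They are therefore universal when $M$ is closed and simply connected, and on generic inputs for every closed $M$, but they miss even linear equivariant operators on the square torus. Finally, we allow arbitrary inputs. With the full orthogonal gauge group, universality for all field types then holds only on round spheres and real projective spaces. For a generic metric, however, the networks approximate every continuous scalar operator that maps constants to constants.

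**Contents.** 1 Introduction · 2 Mathematical preliminaries · 3 Geometric framework · 4 Triangles and rigidity · 5 Coverings and universality · 6 Conclusion

## 1 Introduction

A central task of geometric deep learning [1] is to extend convolution to curved domains. On a general Riemannian manifold $M$ there are no translations with which to move a filter, and no preferred way to orient it. The standard solution places the filter in the tangent space, reads the signal through the exponential map, and compares features by parallel transport [2, 3]. Requiring the result to be independent of the reference frame leads to *gauge equivariant CNNs* [4, 5], which have become a common architecture for data on surfaces [6].

In an orthonormal frame at $x\in M$, a layer takes the form

$$
(K\star f)(x)=\int_{\mathbb R^n}K(v)\,\mathcal P_{x\leftarrow \exp_x v}\,f(\exp_x v)\,dv, \tag{1}
$$

where $\mathcal P$ denotes parallel transport and the same kernel $K$ is used at every point. Networks built from such layers commute with isometries [5]. The universality problem asks for the converse: *can they approximate every continuous operator that commutes with isometries?* Positive results are known for networks built from a global group action, but we are not aware of an answer for the model (1) on any non-homogeneous manifold.

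The difficulty is that a typical manifold has no non-trivial isometries, so that every operator is equivariant. A universal network must then behave differently at different points. Yet it shares its weights across $M$, and it receives neither coordinates nor curvature as input. Whatever it learns about the geometry has to come from the way the signal is transported.

In this paper, we answer the question for the continuous model with Levi-Civita transport. The main observation is that three convolutions can test whether a geodesic triangle returns to the level set from which it started. A single thin level set is enough for these tests to reveal the curvature of the whole manifold.

### 1.1 Summary of results

We collect the necessary Riemannian geometry in §2. In §3 we determine which inputs are separated by networks of a given depth (Theorem 3.4), and deduce an exact description of their closure (Theorem 3.7).

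The geometric core of the paper is §4. We call a point a *landmark* if the level set of the input through it contains no surface nearby. Given one landmark, depth six determines the universal cover and the lifted input up to isometry (Theorem 4.3). For an open and dense set of metrics, deeper networks do the same for every input that is not locally constant (Theorems 4.6 and 4.7). We derive the consequences for approximation in §5.

For closed manifolds, our contributions are as follows.

- On inputs with a landmark, the networks approximate exactly the continuous operators that commute with isometries of the universal cover (Theorem 5.2). Six linear convolutions and one pointwise layer suffice. Alternatively, the kernels can have any prescribed radius if the depth is unrestricted.
- This gives universality on simply connected manifolds (Corollary 5.3), and on an open and dense set of inputs for every manifold (Theorem 5.5). Neither the landmark nor simple connectivity can be dropped from the first statement (Examples 4.4 and 5.4).
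- For arbitrary inputs, we classify the manifolds on which universality holds (Theorem 5.7). We also compute the closure for scalar inputs on every surface, and for all inputs when the metric is generic (Theorem 5.8).

### 1.2 Related work

**Gauge equivariant networks.** We use the model of Cohen et al. [4], as developed by Weiler et al. [5]. The latter work proves equivariance under isometries, and shows that equivariant kernel field transforms on homogeneous spaces are convolutions. It is the closest earlier treatment of our question, and concerns linear layers. Higher-order gauge convolutions were introduced in [7]; Remark 3.8 shows that they do not enlarge the closure.

**Universality of equivariant networks.** Linear equivariant maps on homogeneous spaces were characterised in [8, 9]. Yarotsky [10] proved universality for $\mathrm{SE}(2)$-equivariant operators on the plane, and Kumagai and Sannai [11] treated group convolutional networks. Our use of tensor moments, the Stone–Weierstrass theorem and group averaging in §3 follows established arguments [10, 12, 13]. The new work lies in identifying what the networks separate.

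**Graph networks and coverings.** Message passing networks have the separating power of colour refinement [14, 15], which sees exactly the universal cover of a graph [16]. Theorem 4.3 is a Riemannian counterpart of this fact. The counterpart needs a hypothesis on the input, because the layer (1) sees no curvature when the signal is constant.

**Development and rolling.** Ambrose [17] showed that the curvature along once-broken geodesics determines a complete simply connected manifold; see also O'Neill [18]. In our setting the curvature is not observed. Following the same broken geodesics on two manifolds amounts to rolling one on the other [19, 20], and our equivalence relation is an instance of indistinguishability in control theory [21]. For surfaces and unrestricted depth, rigidity can also be deduced from the known description of rolling orbits [19, Chapter 24]. The triangle argument works in all dimensions and at fixed depth. For generic metrics we use Kostant's connection [22] and a result of Sunada [23].

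## 2 Mathematical preliminaries

This section fixes notation and recalls two classical theorems. Standard facts about geodesics and Jacobi fields can be found in [24]. All manifolds on which networks act are smooth, connected, complete, without boundary and of dimension $n\ge2$. Primes refer to a second manifold $M'$, and dots denote derivatives.

### 2.1 Frames and parallel transport

A *frame* at $x\in M$ is a linear isometry $p:\mathbb R^n\to T_xM$. We write $\pi(p)=x$ and $pg=p\circ g$ for $g\in \mathrm O(n)$. For $v\in\mathbb R^n$, let $T_vp$ be the Levi-Civita parallel transport of $p$ along the geodesic $t\mapsto\exp_x(t\,p(v))$, $0\le t\le1$. It depends smoothly on $(v,p)$, and

$$
T_0=\mathrm{id},\qquad T_{sv}T_{tv}=T_{(s+t)v},\qquad T_v(pg)=(T_{gv}p)g. \tag{2}
$$

Fix a closed subgroup $G\subseteq \mathrm O(n)$. Each manifold comes with a principal $G$-bundle $P$ of frames which is preserved by all $T_v$. The main examples are all frames, with $G=\mathrm O(n)$, and all positively oriented frames, with $G=\mathrm{SO}(n)$. By the Hopf–Rinow theorem, for any $p\in P$,

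$$
P=\{(T_vp)g: v\in\mathbb R^n,\ g\in G\}. \tag{3}
$$

An isometry $\phi:M\to M'$ acts on frames by $\phi p=d\phi\circ p$, and this action commutes with $T_v$ and with $G$. We call $\phi$ a *$G$-isometry* if it maps $P$ onto $P'$. By (3), it is enough that it maps one frame of $P$ into $P'$. Lifts to the universal cover $\tilde M$ are marked with a tilde.

### 2.2 Jacobi fields and local isometries

We use the convention $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, and write $R(p)$ for the curvature tensor expressed in the frame $p$. Fix $p$. In the parallel frame $T_{tv}p$, the Jacobi equation reads

$$
\ddot J+\mathcal R_v(t)J=0,\qquad \mathcal R_v(t)a=R(T_{tv}p)(a,v)v,
$$

and $\mathcal R_v(t)$ is symmetric. Let $Y_v$ be the matrix solution with $Y_v(0)=0$ and $\dot Y_v(0)=I$. Then $Y_{sv}(t)=s^{-1}Y_v(st)$, and the map $\mathrm e(v)=\pi(T_vp)$ satisfies

$$
d\mathrm e_v=T_vp\circ Y_v(1). \tag{4}
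$$

We call $v$ *regular* if $Y_v(1)$ is invertible. The regular vectors form an open set, whose complement meets each ray from the origin in a discrete set.

For any solution $J$, the Wronskian $\dot Y_v^{\top}J-Y_v^{\top}\dot J$ is constant. Applying this to the columns of $Y_v$ shows that, for regular $v$, the matrix

$$
H(v)=\dot Y_v(1)Y_v(1)^{-1}
$$

is symmetric. Comparing the Wronskian at $t=0$ and $t=1$ then gives

$$
J(0)=Y_v(1)^{\top}\big(H(v)J(1)-\dot J(1)\big). \tag{5}
$$

Since $J(t)=tv$ is a solution, we also have

$$
Y_v(1)v=v,\qquad H(v)v=v. \tag{6}
$$

We include short proofs of the next two theorems, since the number of geodesic segments in them matters later.

**Theorem 2.1 (Cartan).** *Let $p\in P$ and $p'\in P'$ satisfy $\mathcal R_v(t)=\mathcal R'_v(t)$ for all $v\in\mathbb R^n$ and $t\in[0,1]$. Then a local isometry defined near $\pi(p)$ maps $p$ to $p'$, and $R(T_vp)=R'(T_vp')$ for all $v$.*

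*Proof.* We have $Y_v=Y'_v$ on $[0,1]$. Near a regular vector, such as $0$, the map $\mathrm e$ is invertible. By (4), the differential of $\mathrm e'\circ \mathrm e^{-1}$ sends $T_vp$ to $T_vp'$, so this map is a local isometry. The curvatures therefore agree for regular $v$, and by continuity for all $v$. ∎

**Theorem 2.2 (Ambrose [17]).** *Suppose that $R(T_wT_vp)=R'(T_wT_vp')$ for all $v,w\in\mathbb R^n$. Then, for any lifts $\tilde p$ and $\tilde p'$, there is a $G$-isometry $\phi:\tilde M\to\tilde M'$ with $\phi\tilde p=\tilde p'$.*

*Proof.* We construct a common covering, as in [18]. By Theorem 2.1, for each $v$ there is a germ $\phi_v$ of a local isometry taking $T_vp$ to $T_vp'$.

Give the set of all germs of local isometries from $M$ to $M'$ the sheaf topology, and let $S$ be the component containing $\phi_0$. A local isometry on a connected set is determined by the image of one frame, so $S$ is Hausdorff. It carries a metric for which the source and target maps $S\to M$ and $S\to M'$ are local isometries.

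A representative of $\phi_{t_0v}$ takes $T_{tv}p$ to $T_{tv}p'$ for $t$ near $t_0$, so its germ at $\pi(T_{tv}p)$ is $\phi_{tv}$. Hence $t\mapsto\phi_{tv}$ is a geodesic of $S$ defined for all $t$. By Hopf–Rinow, $S$ is complete. The two local isometries are therefore coverings, and passing to the universal cover of $S$ gives $\phi$. ∎

## 3 Geometric framework

We define the networks in §3.1, describe the information available to them in §3.2, and determine their closure in §3.3. All representations of $G$ are real, orthogonal and finite-dimensional.

### 3.1 Gauge equivariant CNNs

**Definition 3.1 (Feature field).** A *feature field* of type $(\rho,V)$ is a continuous map $f:P\to V$ with $f(pg)=\rho(g)^{-1}f(p)$. It is *scalar* if $\rho$ is trivial, in which case it is a function on $M$ with $\dim V$ channels.

**Definition 3.2 (Gauge equivariant CNN).** A *convolution* from type $(\rho_1,V_1)$ to type $(\rho_2,V_2)$ maps $f$ to the field

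$$
p\longmapsto Cf(p)+\int_{\mathbb R^n}K(v)f(T_vp)\,dv.
$$

Here $C$ is linear and equivariant, and $K$ is continuous and compactly supported with $K(gv)=\rho_2(g)K(v)\rho_1(g)^{-1}$. A *pointwise layer* maps $f$ to $\psi\circ f$, where $\psi:V_1\to V_2$ is continuous and equivariant. A *network* is a finite composition of such layers. Its *depth* is the number of convolutions.

By (2), these layers map feature fields to feature fields. The integral is (1) written on the frame bundle. Direct sums allow networks to run in parallel, and the term $C$ provides skip connections. The parameters do not refer to $M$, so a single network acts on all manifolds.

### 3.2 Separation of inputs

Each convolution reads its input along one further geodesic segment, which suggests the following definition.

**Definition 3.3 (View).** A *framed input* is a pair $\xi=(u,p)$, where $u$ is a feature field of a fixed type on some manifold and $p\in P$. Its *view of depth $L$* is the function

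$$
\sigma_L(\xi)(v_1,\dots,v_L)=u(T_{v_L}\cdots T_{v_1}p).
$$

We write $\xi\sim_L\xi'$ if the views of depth $L$ agree, and $\xi\sim_\infty\xi'$ if they agree for every $L$.

We put $\xi g=(u,pg)$, and $N(\xi)=N(u)(p)$ for a network $N$. By (2), the relation $\sim_{L+1}$ implies $\sim_L$, and $\xi\sim_L\xi'$ implies $\xi g\sim_L\xi'g$. Moreover,

$$
(u,p)\sim_{L+1}(u',p')\iff (u,T_vp)\sim_L(u',T_vp')\ \text{ for all }v. \tag{7}
$$

Views can be measured by linear networks. Let $\chi_r$ be a smooth radial function which is positive for $|v|<r$ and zero elsewhere, and let $m_k(v)=(1,v,\dots,v^{\otimes k})$. The kernel $K(v)a=\chi_r(v)\,m_k(v)\otimes a$ is admissible for any input type. Composing $L$ such convolutions gives the *moment network*

$$
\mu_{L,k,r}(\xi)=\int \prod_{i=1}^L\chi_r(v_i)\; m_k(v_1)\otimes\cdots\otimes m_k(v_L)\otimes\sigma_L(\xi)(v_1,\dots,v_L)\,dv_1\cdots dv_L. \tag{8}
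$$

**Theorem 3.4.** *For finite $L$, the following are equivalent:*

1. *$\xi\sim_L\xi'$;*
2. *$N(\xi)=N(\xi')$ for every network of depth at most $L$;*
3. *$\mu_{L,k,r}(\xi)=\mu_{L,k,r}(\xi')$ for all $k$ and $r$.*

*For any fixed $r>0$, we have $\xi\sim_\infty\xi'$ if and only if $\mu_{L,k,r}(\xi)=\mu_{L,k,r}(\xi')$ for all $L$ and $k$.*

*Proof.* Induction over the layers, using (7), shows that 1 implies 2. Clearly 2 implies 3.

If the moments agree for all $k$, then $\prod_i\chi_r(v_i)$ times the difference of the views is orthogonal to all polynomials. This function is continuous and compactly supported, so it vanishes. The views thus agree whenever all $|v_i|<r$, and letting $r$ grow gives 1.

For fixed $r$, the identity $T_v=(T_{v/m})^m$ expresses any value of a view as a value of a deeper view with steps shorter than $r$. This proves the last statement. ∎

In Euclidean space, the view of depth one determines all the others. This fails in the presence of curvature.

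**Example 3.5.** Give the two-sphere the smooth metric

$$
dr^2+\sin^2 r\,(1+\epsilon\sin^2r\cos r)^2\,d\vartheta^2,\qquad 0\le r\le\pi,\quad 0<\epsilon<1.
$$

Its Gaussian curvature $\kappa$ equals $1-6\epsilon$ at $r=0$ and $1+6\epsilon$ at $r=\pi$. Let $p$ and $p'$ be frames at these two poles, and let $u=\cos r$ and $u'=-\cos r$. Geodesics from the poles are meridians, so $u(T_vp)=\cos|v|=u'(T_vp')$. Consequently, networks of depth one cannot approximate the isometry-equivariant operator $u\mapsto\kappa u$, however large their kernels are.

### 3.3 The closure of the networks

We allow the manifold to vary with the input, as it does in a data set of shapes.

**Definition 3.6 (Compact family).** A *compact family* is a compact Hausdorff space $X$ of framed inputs which is closed under $\xi\mapsto\xi g$, and on which each $\sigma_L(\xi)(v_1,\dots,v_L)$ is jointly continuous in $\xi$ and the $v_i$.

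The basic example is $X=\mathcal K\times P$, where $M$ is closed and $\mathcal K$ is a set of inputs that is compact in the supremum norm. By continuous dependence for ordinary differential equations, the metric may also vary continuously in $C^2$ over a compact parameter space.

**Theorem 3.7.** *Let $X$ be a compact family and $(\tau,W)$ a representation. Let $F:X\to W$ be continuous with $F(\xi g)=\tau(g)^{-1}F(\xi)$, and let $L\le\infty$. Then $F$ is a uniform limit of networks of depth at most $L$ if and only if it is constant on the classes of $\sim_L$.*

*The approximating networks can be chosen to consist of convolutions followed by one polynomial pointwise layer. If $L=\infty$, their kernels can be supported in a ball of any prescribed radius.*

*Proof.* Necessity follows from Theorem 3.4. For sufficiency, consider the unital algebra generated by the components of the relevant moment networks. These are continuous on $X$ by (8). By Theorem 3.4 and the Stone–Weierstrass theorem, the closure of this algebra consists of all continuous functions that are constant on the classes of $\sim_L$.

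Given $\epsilon>0$, there are therefore a finite direct sum $\mu$ of moment networks, of type $\rho$ say, and a polynomial map $\psi$ with $|F-\psi\circ\mu|<\epsilon$ on $X$. Averaging over the Haar probability measure gives the equivariant polynomial

$$
\bar\psi(a)=\int_G\tau(g)\,\psi(\rho(g)^{-1}a)\,dg.
$$

Then

$$
F(\xi)-\bar\psi(\mu(\xi))=\int_G\tau(g)\big(F(\xi g)-\psi(\mu(\xi g))\big)\,dg,
$$

which has norm less than $\epsilon$. ∎

*Remark 3.8.* The result is insensitive to several architectural choices. In the proof, $\psi$ can be replaced by a ReLU network with one hidden layer, whose average applies ReLU to functions on $G$. In the other direction, the implication from 1 to 2 in Theorem 3.4 holds for any layer whose output at $p$ is a fixed function of $v\mapsto f(T_vp)$. This includes higher-order convolutions [7].

## 4 Triangles and rigidity

Theorem 3.7 reduces universality to a geometric question: when do two framed inputs have the same views? We develop the main tool in §4.1. We then apply it under a condition on the input in §4.2, and under a condition on the metric in §4.3.

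### 4.1 Geodesic triangles

We take a thin closed triangle in $M'$ and follow the same three steps in $M$. The resulting path need not close, and the gap measures a difference in curvature. If the views agree, however, the path must end in the level set where it began.

**Theorem 4.1.** *Let $p\in P$ and $p'\in P'$, and let $\Omega$ be the set of vectors that are regular for both. For $v\in\Omega$, put*

$$
D(v)=Y_v(1)^{\top}\big(H(v)-H'(v)\big).
$$

*(a) We have $\langle D(v)w,v\rangle=0$ for all $w\in\mathbb R^n$.*

*(b) If $D=0$ on $\Omega$, then $R(T_vp)=R'(T_vp')$ for all $v\in\mathbb R^n$.*

*(c) For each $v_0\in\Omega$ there is a smooth map $\Theta$ from a neighbourhood of $(v_0,0)$ to $P$ such that*

$$
\Theta(v,0)=p,\qquad \frac{d}{ds}\Big|_{s=0}\pi\Theta(v,sw)=p\big(D(v)w\big).
$$

*Furthermore, if $(u,p)\sim_{k+3}(u',p')$ with $0\le k\le\infty$, then $(u,\Theta(v,w))\sim_k(u,p)$.*

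*Proof.* Part (a) follows from (6) and the symmetry of $H$ and $H'$.

For (b), fix $v$. Outside a discrete set of $t>0$ we have $tv\in\Omega$. For these $t$, the matrix $Q(t)=t^{-1}H(tv)=\dot Y_v(t)Y_v(t)^{-1}$ is the same on both manifolds. It satisfies the Riccati equation $\dot Q+Q^2+\mathcal R_v=0$. Hence $\mathcal R_v(t)=\mathcal R'_v(t)$ for these $t$, and by continuity for all $t\ge0$. Theorem 2.1 gives the claim.

For (c), consider the endpoint map

$$
E(v,w,z)=\pi(T_zT_wT_vp),\qquad E(v,0,-v)=\pi(p).
$$

Vary $(w,z)$ at $(0,-v)$ in the direction $(a,b)$. The third segment then varies through geodesics. Its initial point moves with velocity $a$. The frame is parallel along this motion, so the initial velocity of the segment has covariant derivative $b$. The unperturbed third segment is the first segment traversed backwards. In the parametrisation of the first segment, the variation is therefore the Jacobi field with $J(1)=a$ and $\dot J(1)=-b$, and the endpoint moves with velocity $J(0)$. By (5),

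$$
d_{(w,z)}E(a,b)=p\Big(Y_v(1)^{\top}\big(H(v)a+b\big)\Big). \tag{9}
$$

The same formula holds on $M'$. Since $Y'_{v_0}(1)$ is invertible, the implicit function theorem gives a smooth map $\zeta$ near $(v_0,0)$ with

$$
E'(v,w,\zeta(v,w))=\pi(p'),\qquad \zeta(v,0)=-v,\qquad \partial_w\zeta(v,0)=-H'(v).
$$

Thus $T_{\zeta(v,w)}T_wT_vp'=p'h(v,w)$ for a smooth $G$-valued map $h$ with $h(v,0)=I$. Define

$$
\Theta(v,w)=\big(T_{\zeta(v,w)}T_wT_vp\big)\,h(v,w)^{-1}.
$$

Then $\Theta(v,0)=p$, and (9) gives the stated derivative.

Finally, suppose that $(u,p)\sim_{k+3}(u',p')$. Three applications of (7), followed by multiplication by $h^{-1}$, give $(u,\Theta(v,w))\sim_k(u',p')\sim_k(u,p)$. ∎

### 4.2 Inputs with a landmark

The *level set* of $u$ through $x$ is $\Lambda_x=\{\pi(q):u(q)=u(p)\}$, where $p\in P$ is any frame at $x$. It does not depend on $p$, and for scalar inputs it is the usual level set.

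**Definition 4.2 (Landmark).** A point $x$ is a *landmark* of $u$ if it has a neighbourhood $U$ such that $\Lambda_x\cap U$ contains no smoothly embedded two-dimensional disc.

A strict local extremum of a scalar channel is a landmark, and so is an isolated zero of a vector field. In particular, every Morse function on a closed manifold has a landmark. On a surface, every non-constant scalar input has one: it has uncountably many level sets, and only countably many of them can have interior points.

We say that $(u,p)$ and $(u',p')$ have *isometric covers* if there is a $G$-isometry $\phi:\tilde M\to\tilde M'$ which maps a lift of $p$ to a lift of $p'$ and satisfies $\tilde u=\tilde u'\circ\phi$.

**Theorem 4.3.** *Suppose that $u$ has a landmark. For every $p\in P$, and every framed input $(u',p')$ on any manifold $M'$, the following are equivalent:*

1. *$(u,p)\sim_6(u',p')$;*
2. *$(u,p)\sim_\infty(u',p')$;*
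3. *$(u,p)$ and $(u',p')$ have isometric covers.*

*Proof.* Isometries and covering maps commute with every $T_v$, so 3 implies 2. Clearly 2 implies 1. We prove that 1 implies 3 in three steps. Let $x$ be a landmark, with neighbourhood $U$.

*Step 1: the triangles close to first order.* Let $p_0$ be a frame at $x$, and suppose that $(u,p_0)\sim_3(u',p_0')$. Apply Theorem 4.1 to $p_0$ and $p_0'$, with $k=0$, and fix $v_0\in\Omega$. Near $(v_0,0)$, the map $\theta=\pi\circ\Theta$ takes values in $\Lambda_x\cap U$. Its rank is at most one there, since otherwise its image would contain an embedded disc.

Fix $w$ and put $\eta(v)=D(v)w$. In the normal coordinates defined by $p_0$, we have $\theta(v,sw)=s\,\eta(v)+s^2\beta(v,s)$ with $\beta$ smooth. Let $\partial_a$ denote differentiation in $v$ along a fixed vector $a$. For small $s\neq0$, the rank bound shows that

$$
\partial_s[\theta(v,sw)]=\eta(v)+O(s)
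\qquad\text{and}\qquad
s^{-1}\partial_a[\theta(v,sw)]=\partial_a\eta(v)+O(s)
$$

are linearly dependent. Letting $s\to0$, we find that $\eta(v_0)$ and $\partial_a\eta(v_0)$ are linearly dependent.

Suppose that $\eta(v_0)\ne0$. Then $\partial_a\eta(v_0)$ is a multiple of $\eta(v_0)$, and so it is orthogonal to $v_0$ by Theorem 4.1(a). Differentiating $\langle\eta(v),v\rangle=0$ at $v_0$ in the direction $a=\eta(v_0)$ gives

$$
0=\langle\partial_a\eta(v_0),v_0\rangle+|\eta(v_0)|^2=|\eta(v_0)|^2,
$$

a contradiction. Hence $D=0$ on $\Omega$, and Theorem 4.1(b) yields

$$
R(T_vp_0)=R'(T_vp_0')\qquad\text{for all }v. \tag{10}
$$

*Step 2: depth four determines the curvature.* Suppose that $(u,q)\sim_4(u',q')$, where $q$ is any frame. By completeness, there is a vector $z$ with $\pi(T_zq)=x$. By (7), Step 1 applies to $p_0=T_zq$ and $p_0'=T_zq'$. Taking $v=-z$ in (10) gives $R(q)=R'(q')$.

*Step 3: depth six determines the cover.* Assume 1. By (7) and Step 2, we have $R(T_wT_vp)=R'(T_wT_vp')$ for all $v$ and $w$. Theorem 2.2 provides a $G$-isometry $\phi$ with $\phi\tilde p=\tilde p'$. Then

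$$
\tilde u'(\phi T_v\tilde p)=u'(T_vp')=u(T_vp)=\tilde u(T_v\tilde p)
$$

for all $v$. By (3) on $\tilde M$ and the equivariance of the fields, $\tilde u=\tilde u'\circ\phi$. ∎

The proof uses no differentiability of $u$, and it allows $u$ to have symmetries. The next example shows that the theorem fails as soon as two-dimensional level sets are permitted.

**Example 4.4.** Let $G=\mathrm O(n)$ and $M=B\times\Sigma$. Here $\Sigma$ is the surface of Example 3.5, and $B$ is a point if $n=2$ and the round sphere $S^{n-2}$ otherwise. Let $u$ be the scalar input given by the projection to $B\subset\mathbb R^{n-1}$. Its level sets are the surfaces $\{b\}\times\Sigma$.

For product frames we have $T_{(v,w)}(p_B,p_\Sigma)=(T_vp_B,T_wp_\Sigma)$, so the views do not depend on $p_\Sigma$. Every scalar network output is therefore constant along $\Sigma$, although the scalar curvature is not. Note that $M$ is simply connected when $n\neq3$.

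*Remark 4.5.* If the curvature tensor is supplied as part of the input, Steps 1 and 2 are unnecessary. Depth two then suffices, with no landmark.

### 4.3 Generic metrics

Example 4.4 depends on a special metric. To show that such behaviour is exceptional, we use Kostant's *Killing connection* [22] on the bundle $\mathcal E=TM\oplus\mathfrak{so}(TM)$,

$$
\hat\nabla_X(Z,A)=\big(\nabla_XZ-AX,\ \nabla_XA-R(X,Z)\big).
$$

Its parallel sections are the pairs $(Z,\nabla Z)$ with $Z$ a Killing field. We call the connection *irreducible* if its only parallel subbundles are $0$ and $\mathcal E$.

The velocity of a curve of frames $q(s)$ can be recorded as the pair

$$
(Z,A)=\big(\partial_s\pi(q),\ (\nabla_sq)\circ q^{-1}\big).
$$

This embeds $T_qP$ linearly in $\mathcal E_{\pi(q)}$, and the pair is unchanged when $q(s)$ is replaced by $q(s)g$. For the family $T_{tv}q(s)$, let $X$ be the geodesic velocity. Commuting $\nabla_s$ and $\nabla_t$ gives $\nabla_tZ=AX$ and $\nabla_tA=R(X,Z)$. Thus *the differential of $T_v$ is $\hat\nabla$-parallel transport along the geodesic.*

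**Theorem 4.6.** *Suppose that the Killing connection of $M$ is irreducible, and that $u$ is not locally constant on $P$. Then $(u,p)\sim_\infty(u',p')$ if and only if the two framed inputs have isometric covers.*

*Proof.* Only the forward implication needs proof. For a frame $q$ at $x$, let $\mathcal D_x\subseteq\mathcal E_x$ be the span of the velocities at $s=0$ of all smooth curves $q(s)$, $|s|<\epsilon$, with $q(0)=q$ and $(u,q(s))\sim_\infty(u,q)$. This space does not depend on the choice of $q$.

Each $T_v$ preserves $\sim_\infty$, so $\hat\nabla$-transport along geodesics maps these spaces onto each other. Transport along radial geodesics shows that $\mathcal D$ is a smooth subbundle. It is parallel because every tangent vector is tangent to a geodesic.

Since $u$ is not locally constant, some fibre $\Gamma$ of $u:P\to V$ is closed but not open. In a chart around a boundary point of $\Gamma$, choose a nearby point $q_1\notin\Gamma$ and a point $q\in\Gamma$ nearest to it. Every smooth curve in $\Gamma$ passing through $q$ has velocity orthogonal to $q-q_1$. Hence $\mathcal D\ne\mathcal E$, and irreducibility gives $\mathcal D=0$.

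Now take any pair $(u,q)\sim_\infty(u',q')$ and apply Theorem 4.1 with $k=\infty$. The curves $s\mapsto\Theta(v,sw)$ have velocities in $\mathcal D=0$, so the matrices $D(v)$ vanish. Part (b) gives $R(q)=R'(q')$. This applies to every pair $q=T_wT_vp$, $q'=T_wT_vp'$, and Step 3 of the previous proof completes the argument. ∎

**Theorem 4.7.** *On every closed manifold, the metrics with irreducible Killing connection contain a set that is open and dense in the $C^\infty$ topology.*

*Proof.* Consider the stronger condition that the holonomies of loops at a point $x$ span $\operatorname{End}(\mathcal E_x)$. By lowering an index, we identify $\mathcal E$ with the fixed bundle $TM\oplus\Lambda^2T^*M$. The condition then says that a determinant formed from finitely many holonomies is non-zero, so it is open.

Suppose that one metric $\mathsf g_1$ satisfies the condition, and let $\mathsf g_0$ be any metric. Along a fixed loop, the connection coefficients of $(1-t)\mathsf g_0+t\mathsf g_1$ are rational in $t$, with no poles near $[0,1]$. The holonomies are therefore analytic in $t$. The determinant is non-zero at $t=1$, so it is non-zero for all small $t>0$. Density follows once we construct $\mathsf g_1$.

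Let $N$ be the unit sphere or hyperbolic space of dimension $n$, and let $\mathfrak k$ be its Lie algebra of Killing fields. Since $\dim\mathfrak k=\operatorname{rank}\mathcal E$, the Killing fields give a parallel trivialisation of $\mathcal E$ over $N$. Choose orientation-preserving isometries $\alpha_1,\dots,\alpha_m$ of $N$ whose adjoint actions on $\mathfrak k$ have the same linear span as those of all orientation-preserving isometries.

Inside a coordinate ball of $M$, choose a smaller closed ball, an embedding $\iota$ of a neighbourhood of it into $N$, and $m$ disjoint arcs which leave the smaller ball and return to it. A thin tube around the $j$-th arc can be immersed in $N$ by a map equal to $\iota$ near one end and to $\alpha_j\circ\iota$ near the other. To do this, join the prescribed ends by an immersed arc, interpolate between the two normal framings, which have the same orientation, and thicken.

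The pulled-back metrics agree on the overlaps. After shrinking the neighbourhoods, they extend to $M$ by a partition of unity. The holonomy around the $j$-th loop is $\operatorname{Ad}(\alpha_j)^{\pm1}$. Let $\mathsf g_1$ be obtained by performing this construction in two disjoint coordinate balls, once for each choice of $N$.

A parallel subbundle of $\mathcal E\otimes\mathbb C$ now determines an ideal of $\mathfrak{so}(n+1)\otimes\mathbb C$. For $n\ne3$ this Lie algebra is simple. For $n=3$ its two proper non-zero ideals are invariant under complex conjugation. A proper non-zero parallel subbundle would then be the complexification of a real one, and would give a proper non-zero ideal of the simple real Lie algebra $\mathfrak{so}(3,1)$. In all cases the holonomy acts irreducibly on $\mathcal E_x\otimes\mathbb C$. By Burnside's theorem, it spans $\operatorname{End}(\mathcal E_x)$. ∎

## 5 Coverings and universality

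We now combine rigidity with Theorem 3.7. Throughout this section, $M$ is closed, $\mathcal K$ is a compact set of inputs, and $F$ is a continuous map from $\mathcal K$ to the feature fields of some output type. All topologies on fields are uniform unless stated otherwise. We call $F$ *approximable* if it is a uniform limit of networks on $\mathcal K$.

**Definition 5.1.** The operator $F$ is *isometry-equivariant* if $u=u'\circ\phi$ implies $F(u)=F(u')\circ\phi$, for all $u,u'\in\mathcal K$ and all $G$-isometries $\phi$ of $M$. It is *cover-equivariant* if $\tilde u=\tilde u'\circ\phi$ implies $\widetilde{F(u)}=\widetilde{F(u')}\circ\phi$, for all $u,u'\in\mathcal K$ and all $G$-isometries $\phi$ of $\tilde M$.

Isometries of $M$ lift to $\tilde M$, so the second property implies the first.

### 5.1 Universality for inputs with a landmark

**Theorem 5.2.** *Suppose that every input in $\mathcal K$ has a landmark, and let $r>0$. The following are equivalent:*

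1. *$F$ is approximable;*
2. *$F$ is approximable by networks consisting of six convolutions and one final pointwise layer;*
3. *$F$ is approximable by networks whose kernels are supported in the ball of radius $r$;*
4. *$F$ is cover-equivariant.*

*Proof.* Regard $F$ as the function $(u,p)\mapsto F(u)(p)$ on $\mathcal K\times P$. Condition 4 says precisely that this function takes equal values on framed inputs with isometric covers. By Theorem 4.3, that relation coincides with both $\sim_6$ and $\sim_\infty$. Theorem 3.7 gives the equivalences. ∎

When $\tilde M=M$, the two notions of equivariance agree.

**Corollary 5.3.** *On a closed simply connected manifold, gauge equivariant CNNs of depth six are universal approximators of isometry-equivariant operators on every compact set of inputs with landmarks.*

The following example shows that the fundamental group is a real obstruction, even for linear operators on a homogeneous space.

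**Example 5.4.** Let $M=\mathbb R^2/\mathbb Z^2$ and $G=\mathrm O(2)$, and consider the Morse functions

$$
u=\cos10\pi x_1+\cos10\pi x_2,\qquad u'=\cos2\pi(3x_1+4x_2)+\cos2\pi(4x_1-3x_2).
$$

Their lifts differ by an orthogonal map of the plane, so every scalar network gives them the same value at the origin. Let $F$ be the Fourier projection onto the frequencies $(\pm5,0)$ and $(0,\pm5)$. It commutes with all isometries of the torus, but $F(u)(0)=2$ and $F(u')(0)=0$. Every network therefore has error at least $1$ on $\{u,u'\}$.

These inputs have additional symmetries, which a generic input lacks. Let $\mathcal U\subset C^3(M)$ consist of the functions with the following properties:

- the maximum is attained at a single point $x$;
- the Hessian at $x$ is negative definite and has simple eigenvalues;
- the third derivative at $x$ along the geodesic in each eigendirection is non-zero.

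**Theorem 5.5.** *On every closed manifold, $\mathcal U$ is open and dense in $C^3(M)$. If every input in $\mathcal K$ has a scalar channel in $\mathcal U$, then every isometry-equivariant $F$ is approximable at depth six.*

*Proof.* A unique non-degenerate maximum and the simple eigendirections of its Hessian vary continuously, so $\mathcal U$ is open. For density, choose a maximum point $x$ of a given function. Subtract a small multiple of a smooth function which equals $d(x,\cdot)^2$ near $x$ and is positive elsewhere. Then add much smaller quadratic and cubic terms in normal coordinates, cut off near $x$.

For an input $u\in\mathcal K$, the maximum point $x$ of its distinguished channel is a landmark. Let $\Pi$ be the group of deck transformations. A $G$-isometry of $\tilde M$ preserving $\tilde u$ permutes the lifts of $x$, so after composition with an element of $\Pi$ it fixes one of them. Its differential there preserves the Hessian, and hence acts by a sign on each eigendirection. The third derivatives force every sign to be positive. Thus the $G$-isometries preserving $\tilde u$ are exactly the elements of $\Pi$.

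Suppose now that $\tilde u=\tilde u'\circ\phi$. Then $\phi^{-1}\Pi\phi$ preserves $\tilde u$, so it lies in $\Pi$. Hence $\phi^{-1}$ descends to a Riemannian covering $M\to M$, which has one sheet by comparison of volumes. Therefore $\phi$ is the lift of a $G$-isometry of $M$. It follows that an isometry-equivariant $F$ is cover-equivariant, and Theorem 5.2 applies. ∎

*Remark 5.6.* Theorems 3.7 and 4.3 both allow the manifold to vary, so the proof of Theorem 5.2 also applies to compact families of shapes. For instance, on a compact family of genus-zero surfaces carrying non-constant scalar signals, one network of depth six approximates any given continuous isometry-equivariant quantity. No coordinates or curvature features are needed.

### 5.2 Arbitrary inputs

If no condition is placed on the inputs, universality forces maximal symmetry.

**Theorem 5.7.** *The following are equivalent:*

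1. *every isometry-equivariant operator is approximable, for all field types and all compact $\mathcal K$;*
2. *the $G$-isometries of $M$ act transitively on $P$.*

*For $G=\mathrm O(n)$, this holds exactly when $M$ is a round sphere or a round real projective space.*

*Proof.* Assume 2, and let $(u,p)\sim_1(u',p')$. Choose a $G$-isometry $\phi$ with $\phi p=p'$. By (3), we have $u=u'\circ\phi$. An isometry-equivariant $F$ is therefore constant on the classes of $\sim_1$, and Theorem 3.7 gives 1.

Suppose that 2 fails. The group of $G$-isometries is compact, so it leaves some non-constant continuous function on $P$ invariant. By the Peter–Weyl theorem, there is a finite-dimensional $G$-stable space $W$ of such invariant functions, not all of them constant. Evaluation defines a non-constant feature field $P\to W^*$ that is invariant under $G$-isometries. The constant operator with this value is isometry-equivariant. It is not approximable on $\mathcal K=\{0\}$, since all frames have the same views of the zero input.

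Finally, a closed manifold whose isometry group has dimension $n(n+1)/2$ is a round sphere or a round real projective space [25, Chapter II, Theorem 3.1]. On both of these, the isometries act transitively on frames. ∎

The obstruction in this proof comes from a constant input. On surfaces, and for generic metrics, constant inputs are the only new obstruction. We use Sunada's result [23] that, on a closed manifold of dimension at least two, the smooth metrics for which no two disjoint non-empty open sets are isometric form a residual set.

**Theorem 5.8.** *Let $\mathcal K$ be any compact set of inputs.*

*(a) Suppose that $n=2$ and that the inputs are scalar. Then $F$ is approximable if and only if it is cover-equivariant and maps constant inputs to fields that are constant on $P$. Depth six suffices.*

*(b) Let $n\geq 2$ and $G=\mathrm O(n)$. There is a residual set of metrics on $M$, independent of $\mathcal K$ and of the field types, for which $F$ is approximable if and only if*

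$$
F(u)(p)=F(u')(p')
$$

*whenever $u,u'\in\mathcal K$ are locally constant on $P$ and $u(p)=u'(p')$. Kernels of any prescribed radius suffice. In particular, an operator between scalar fields is approximable if and only if it maps constants to constants.*

*Proof.* In (a), every non-constant input has a landmark, so Theorem 4.3 describes its equivalence class. By (3), a constant input is equivalent only to the same constant input, at arbitrary frames. This describes both $\sim_6$ and $\sim_\infty$, and Theorem 3.7 gives the result.

For (b), intersect Sunada's residual set with the open and dense set of Theorem 4.7. For such a metric, every isometry of $\tilde M$ is a deck transformation. Otherwise it would send some point to a point with a different image in $M$, and would induce an isometry between two disjoint small balls.

Let $(u,p)\sim_\infty(u',p')$. If either input is not locally constant, Theorem 4.6 now gives $u=u'$ and $p=p'$. If both are locally constant, their views are the constant functions $u(p)$ and $u'(p')$, so they are equivalent exactly when these values agree. Theorem 3.7 completes the proof. ∎

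## 6 Conclusion

We have determined when gauge equivariant CNNs are universal. Given a single thin level set, networks of depth six determine the universal cover of the manifold together with the signal on it, and additional depth reveals nothing more. This yields universality on simply connected manifolds and on generic inputs. For a generic metric, weight sharing restricts the approximable operators only on locally constant inputs.

The results also indicate which extensions of the architecture can increase its expressive power. On inputs with a landmark, layers that commute with isometries of the universal cover, such as heat diffusion or multiplication by curvature, do not enlarge the closure. To separate the inputs of Example 5.4, a model needs global information about the manifold.

Several questions remain open. The optimal depth in Theorem 5.2 lies between two and six. At fixed depth the kernels may have to be large, the tensor order of the hidden features is unrestricted, and we obtain no approximation rates. For special metrics and inputs without landmarks, Theorem 3.7 is still exact, but we have not classified the equivalence classes geometrically. Finally, we have treated the continuous model with Levi-Civita transport. Other connections and mesh discretisations require a separate analysis.
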